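# Differentially Private Distributed Learning with Feasibility Violation: Optimal Accuracy via Balanced Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of private distributed ADMM is measured by the empirical risk plus a feasibility violation, which is $\beta$ times the sum of the distances between neighbouring models. Huang and Gong (2020) obtain an error of order $\sum_i\tau_i$, where $\tau_i=\sqrt{d\ln(1/\delta)}/(\epsilon m_i)$ and node $i$ holds $m_i$ records. We determine how accurately any private protocol can minimize this objective. When the dimension is at least a constant multiple of the number of nodes, our bounds match on every connected graph, up to constant factors in the error and in $\beta$. The answer is a maximum over equilibrium configurations of the network, whose edge lengths act as electrical resistances. For equal datasets and fixed $\beta$, the optimal error per node is $\tau/\sqrt n$ plus $\tau^{4/3}$ on a cycle, $\tau^2\ln(1/\tau)$ on a two-dimensional torus, or $\tau^2$ on a three-dimensional torus. These rates need neither smoothness nor strong convexity, and they are impossible in fixed dimension $d$.

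## 1 Introduction

In distributed learning, the nodes of a network train models on their own data and exchange messages with their neighbours. When the data are sensitive, these messages must be differentially private. Private versions of the Alternating Direction Method of Multipliers (ADMM) achieve this by perturbing their iterates (Zhang and Zhu, 2017; Huang et al., 2020).

Huang and Gong (2020) let each node take several noisy linearized steps per iteration. The local models need not agree, so they evaluate them by the excess empirical risk with feasibility violation. As the number of iterations grows, their bound tends to $O(\sum_i\tau_i)$. This limit depends on neither the graph nor the weight $\beta$ of the violation. For a single common model and equal datasets, Lowy and Razaviyayn (2023) later showed that $\sqrt n\,\tau$ is optimal up to logarithms among sequentially interactive and compositional protocols.

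In this paper, we ask how accurately the risk with feasibility violation can be minimized for an arbitrary $\beta$. For large $\beta$ this is the problem of Huang and Gong. For smaller $\beta$ the minimizer may break consensus, and the objective is the network Lasso of Hallac et al. (2015). The violation is positively homogeneous, so it is not strongly convex. Its curvature depends on where the data place the models, and the main task is to identify the worst placement.

Our contributions are as follows.

1. We characterize the optimal error on every connected graph, with unequal datasets and arbitrary interaction (Theorem 3). It ranges from $\sum_i\tau_i$ for small $\beta$ to $(\sum_i\tau_i^2)^{1/2}$ for large $\beta$.
2. We derive this from an algorithm and a lower bound that apply to every convex penalty determined by the distances between the models (Theorem 2).
3. We evaluate the answer on tori (Theorem 5). The cycle is the worst connected graph, and multiplying $\beta$ by a constant can reduce the optimal error by a power of $n$.
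4. We show that, for weak coupling on bounded-degree graphs, the improvement requires high dimension. We also exhibit networks on which a trusted curator gains only a constant factor (Theorem 4).

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the main results and Section 5 the examples. Sections 6 and 7 discuss related work and conclude. The utility proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Problem Setting

The network is a connected graph on $n\ge2$ nodes, with edge set $\mathcal E$, neighbour sets $\mathcal N_i$ and maximum degree $\Delta$. Node $i$ has the empirical risk
$$L_i(w)=\frac1{m_i}\sum_{j=1}^{m_i}\ell(z_{ij},w),$$
where every $\ell(z,\cdot)$ is convex and $1$-Lipschitz on $\mathbb R^d$. Models lie in the Euclidean unit ball. A Lipschitz regularizer can be absorbed into the loss after rescaling.

We collect the vectors of the nodes as the rows of a matrix. Let $\mathcal B$ be the set of matrices, of the appropriate width, whose $n$ rows have norm at most $1$. We write $(W,V)$ for horizontal concatenation, and $\nabla_eX=x_i-x_j$ for an edge $e=ij$ with a fixed orientation. The letters $c,C,C_0$ denote positive absolute constants.

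### 2.2 Excess Risk with Feasibility Violation

**Definition 1 (Coupling).** A coupling is a finite convex function $R$ of $n$ Euclidean vectors, defined in every dimension, that depends only on their pairwise distances and vanishes when they all coincide.

Our main example is the feasibility violation
$$R_\beta(W)=\beta\sum_{e\in\mathcal E}\|\nabla_eW\|,\qquad\beta>0 .$$
The error of an output $\hat W\in\mathcal B$ is
$$\mathbb E\,P(\hat W)-\min_{W\in\mathcal B}P(W),\qquad P(W)=\sum_iL_i(w_i)+R(W). \tag{1}$$

Huang and Gong count each edge twice, which only rescales $\beta$, and they subtract the value of $P$ at the best common model. They take $\beta$ to bound the Lagrange multipliers. When $\beta$ bounds the optimal multipliers, the best common model minimizes $P$, and their measure equals (1). For smaller $\beta$ their measure is at most (1) and can be negative. Our upper bounds therefore always apply to their measure. Our lower bounds apply to it when the two measures agree.

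### 2.3 Privacy Model

In a *protocol*, each message is computed from the sender's data, the sender's private coins and all earlier messages. Public coins count as messages. The transcript $Y$ consists of all messages and determines $\hat W$. There is no limit on local computation, message length or the finite number of rounds.

**Definition 2 (Private Protocol).** A protocol is $(\epsilon,\delta)$-private if $\Pr_D[Y\in O]\le e^\epsilon\Pr_{D'}[Y\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ in one record.

Let $\mathrm{Err}(R)$ be the minimax value of (1) over private protocols and datasets, for the worst loss $\ell$. Put
$$\tau_i=\frac{\sqrt{d\ln(1/\delta)}}{\epsilon m_i},\qquad\tau=(\tau_1,\dots,\tau_n),\qquad T=\operatorname{diag}(\tau).$$
Throughout, we assume $0<\epsilon\le1$, $0<\delta\le1/e$ and $\tau_{\max}\le1/(15\ln n)$. The main lower bounds also use
$$d\ge C_0\big(n+\ln(1/\delta)\big),\qquad\delta\le\epsilon^2/d^4. \tag{H}$$

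## 3 Private Dual Averaging with Auxiliary Coordinates

### 3.1 Main Idea

The function $x\mapsto\|x\|$ is flat along $x$ and has curvature $1/\|x\|$ in all orthogonal directions. In high dimension, almost all privacy noise falls in the curved directions. However, the data determine which nodes are only weakly held by their neighbours, so any further regularization must adapt to the data.

We add $n$ auxiliary coordinates and pull node $i$ along its own auxiliary axis with force $\tau_i$. Weakly held nodes are pushed to the boundary of the ball, whose curvature then regularizes them.

### 3.2 Our Approach

Let $r=n$ if $R=R_\beta$, and $r=n^2$ for a general coupling. Define
$$\eta=\sqrt{\frac rd}\,\|\tau\|,\qquad\nu_i=\frac{\eta\tau_i^2}{\|\tau\|^2},\qquad\lambda=\frac1{7\tau_{\max}},$$
$$K=\Big\lceil\max\Big\{\lambda,\frac n{\eta\nu_{\min}}\Big\}\Big\rceil,\qquad\alpha_k=\Big(\frac K\lambda+\frac{(k-K)_+}2\Big)^{-1}.$$
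For $X=(W,V)\in\mathbb R^{n\times(d+n)}$ and $\theta\in\mathbb R^{n\times d}$, let
$$H(X)=R(X)+\frac12\sum_i\nu_i\|x_i\|^2-\langle T,V\rangle,\qquad\Phi(\theta)=\max_{X\in\mathcal B}\big\{\langle\theta,W\rangle-H(X)\big\}.$$
The maximizer is unique, and we denote it by $X(\theta)=(W(\theta),V(\theta))$.

**Algorithm 1.** Set $\theta^0=\hat W^0=0$. For $k=1,\dots,2K$:

1. Every node computes $W^k=W(\theta^{k-1})$.
2. Node $i$ averages the subgradients of its losses at $w_i^k$, chosen by a fixed rule, to obtain $g_i^k$.
3. Node $i$ broadcasts $g_i^k+\xi_i^k$, where $\xi_i^k\sim N(0,25K\tau_i^2I_d/d)$.
4. Every node sets $\theta^k=(1-\alpha_k)\theta^{k-1}-\alpha_k(g^k+\xi^k)$ and $\hat W^k=(1-\alpha_k)\hat W^{k-1}+\alpha_kW^k$.

The output is $\hat W^{2K}$.

*Note.* Step 1 is a convex program that uses no private data. Broadcasts can be relayed along the edges. We do not attempt to optimize computation or the number of rounds.

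### 3.3 Privacy Analysis

**Theorem 1 (Privacy Guarantee).** Algorithm 1 is $(\epsilon,\delta)$-private.

*Proof.* We use three facts from Bun and Steinke (2016). A Gaussian mechanism with sensitivity $s$ and variance $\sigma^2$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy.

Changing a record of node $i$ affects the conditional laws of only its own $2K$ messages, each with sensitivity $2/m_i$. Hence $\rho=4\epsilon^2/(25\ln(1/\delta))$, and $\rho+2\sqrt{\rho\ln(1/\delta)}\le0.96\epsilon$. ∎

## 4 Utility Analysis

### 4.1 Main Results

For a coupling $R$ and matrices $\Theta,f$ with $n$ rows, define
$$\Psi(\Theta)=\max_{X\in\mathcal B}\{\langle\Theta,X\rangle-R(X)\},\qquad\psi_f(s)=\Psi(f,sT)-\Psi(f),$$
$$\omega(\Gamma,s)=\sup_{f\in\Gamma\mathcal B}\psi_f(s).$$
Thus $\omega$ is the largest gain from giving each node a small additional gradient in a new direction of its own.

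**Theorem 2 (General Couplings).** Let $R$ be any coupling.

(a) In every dimension, Algorithm 1 has error at most $200\big(\omega(3,2)+\sqrt{r/d}\,\|\tau\|\big)$.

(b) Under (H), $\mathrm{Err}(R)\ge\frac18\,\omega(\frac12,\frac1{4000})$. This holds already for linear losses.

We always have $\omega(\Gamma,s)\ge s\|\tau\|$. For $d\ge r$, the two bounds therefore differ only by constant factors in the error and in the arguments of $\omega$.

For the feasibility violation, $\omega$ has a geometric description.

**Definition 3 (Balanced Configuration).** A configuration $a\in\mathcal B$, in any dimension, is $\beta$-balanced if $\partial R_\beta(a)\cap\mathcal B\ne\emptyset$. Explicitly, there are vectors $u_{ij}=-u_{ji}$ on the edges with
$$\|u_{ij}\|\le1,\qquad a_i-a_j=\|a_i-a_j\|\,u_{ij},\qquad\beta\Big\|\sum_{j\in\mathcal N_i}u_{ij}\Big\|\le1 .$$

In other words, each edge of positive length pulls with tension $\beta$, and forces of size at most one hold the nodes in place. Give edge $e$ the resistance $\|\nabla_ea\|/\beta$, and define
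$$J_a(V)=\beta\sum_e\frac{\|\nabla_eV\|^2}{\|\nabla_ea\|},\qquad Q(\beta)=\sup_{a\ \beta\text{-balanced}}\ \max_{V\in\mathcal B\cap\mathbb R^{n\times n}}\big\{2\langle T,V\rangle-J_a(V)\big\}.$$
Here $0/0=0$, and $x/0=\infty$ for $x>0$.

**Theorem 3 (Feasibility Violation).** Under (H), for every connected graph, every $\beta>0$ and all dataset sizes,
$$c\,Q(2\beta)\le\mathrm{Err}(R_\beta)\le C\,Q(\beta/8).$$
Without (H), the upper bound holds with the additional term $C\sqrt{n/d}\,\|\tau\|$.

The next lower bounds hold even for a trusted curator, who sees all the data and must keep only the output private.

**Theorem 4 (Low Dimension and Trusted Curators).** Let $R=R_\beta$ with $\beta\Delta\le1/2$, and let $I$ be an independent set. The minimax error of a curator is at least

(a) $c\sum_{i\in I}1/(\epsilon m_i)$, for every $d\ge1$, if $\delta\le\epsilon/200$;

(b) $c\sum_{i\in I}\min\{\tau_i,\tau_i^2/(\beta|\mathcal N_i|)\}$, if $d\ge C_0\ln(1/\delta)$ and $\delta\le\epsilon^2/d^4$.

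### 4.2 Discussion

Taking every row of $V$ equal to $\tau/\|\tau\|$ gives the first inequality in
$$2\|\tau\|\le Q(\beta)\le2\|\tau\|_1 .$$
The second is immediate. Under (H), both ends occur.

**Large $\beta$.** Suppose that $\beta$ enforces consensus for every dataset. This holds for $\beta\ge n$, since replacing all models by $w_1$ then cannot increase $P$. The error (1) is now exactly the measure of Huang and Gong, and Theorem 3 gives the lower bound $c\|\tau\|$. Standard noisy subgradient descent on a common model attains $O(\|\tau\|)$. Their privacy term can therefore be improved from $\|\tau\|_1$ to $\|\tau\|$, and no further.

**Small $\beta$.** If $\beta|\mathcal N_i|\le\tau_i$ for all $i$, take both $a$ and $V$ to be the identity matrix. This gives $Q(2\beta)\ge(2-\sqrt2)\|\tau\|_1$, so the order $\sum_i\tau_i$ is optimal for (1).

**Fixed dimension.** Some independent set carries a $1/(\Delta+1)$ fraction of $\sum_i1/m_i$. For fixed $d$ and $\Delta$, Theorem 4(a) thus shows that $\sum_i\tau_i$ is optimal for (1), up to $\sqrt{\ln(1/\delta)}$, throughout the range $\beta\le1/(2\Delta)$.

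## 5 Examples

Let all $\tau_i$ equal $\tau_0$, and put $b=\max\{\beta,\beta^2\}$.

**Theorem 5 (Connected Graphs and Tori).**

(a) On every connected graph, $Q(\beta)/n\le2\tau_0/\sqrt n+6\tau_0^{4/3}b^{-1/3}$.

(b) Consider the torus $(\mathbb Z/h\mathbb Z)^s$, with $h\ge3$ and $n=h^s$. Let $\beta\ge\tau_0$, and suppose that $s\le4$ or $\beta\le h/(2\pi\sqrt s)$. With constants depending only on $s$,
$$\frac{Q(\beta)}n\asymp\frac{\tau_0}{\sqrt n}+\begin{cases}\tau_0^{4/3}b^{-1/3},&s=1,\\ (\tau_0^2/b)\ln(2b/\tau_0),&s=2,\\ \tau_0^2/b,&s\ge3.\end{cases}$$

(c) On the same torus, $Q(\beta)=2\sqrt n\,\tau_0$ whenever $\beta>h/2$.

**Optimal rates.** For $s\le4$, the formulas change by constant factors when $\beta$ does. Under (H), they therefore give $\mathrm{Err}(R_\beta)/n$ for every $\beta\ge\tau_0$. By (a), the cycle is the worst connected graph up to constants. The power $\beta^2$ appears because a larger $\beta$ both raises the tension and shortens the edges.

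**A sharp drop.** Take $s\ge5$ and $\tau_0\asymp1/\ln n$, and assume (H). Between $\beta=h/(4\pi\sqrt s)$ and $\beta=5h$, the optimal error falls by a factor of order $n^{1/2-2/s}/\ln n$. Our bounds locate such a drop only up to a constant factor in $\beta$.

**Dimension and trust.** Let $s\ge3$ and $\tau_0\le\beta\le1/(4s)$. In every dimension, Algorithm 1 has error per node
$$O\Big(\frac{\tau_0^2}\beta+\frac{\tau_0}{\sqrt{\min\{n,d\}}}\Big).$$
Suppose that $d\ge2C_0\ln(1/\delta)$ and $\delta\le\epsilon^2/d^4$. This bound is then tight up to a factor $\sqrt{\ln(1/\delta)}$ in the second term. Indeed, Theorem 3 applies if $d\ge2C_0n$, and Theorem 4 suffices otherwise. If also $\min\{n,d\}\ge(\beta/\tau_0)^2$, the optimal error is $\Theta(n\tau_0^2/\beta)$ both with and without a trusted curator. For a common model, by contrast, a curator gains a factor $\sqrt n$.

## 6 Related Work

### 6.1 Learning with Graph Penalties

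Hallac et al. (2015) introduce the network Lasso. Hütter and Rigollet (2016) and Wang et al. (2022) give statistical guarantees for total variation penalties without privacy. Bellet et al. (2018), Liu et al. (2022) and Gauthier et al. (2023) analyse private algorithms with quadratic couplings, whose curvature does not depend on the data. We know of no earlier minimax characterization for the private network Lasso. The reciprocal-length weights in $J_a$ are those of iteratively reweighted least squares. The projected edge matrices in Lemma 7 also appear in the bearing Laplacian of Zhao and Zelazo (2016).

### 6.2 Differentially Private Empirical Risk Minimization

Bassily et al. (2014) determine the centralized rates. Talwar et al. (2014) and Kumar and Deisenroth (2019) give bounds in terms of Gaussian width. Algorithm 1 is a form of regularized dual averaging (Nesterov, 2009; Xiao, 2010). Controlling Gaussian perturbations by the trace of a Hessian follows Abernethy et al. (2014).

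Our hard distribution uses fingerprinting (Bun et al., 2014, 2017) and the padding of Bassily et al. (2014). It also uses the group privacy argument of Steinke and Ullman (2016), which supplies the factor $\sqrt{\ln(1/\delta)}$.

### 6.3 Private Distributed Learning Without a Trusted Server

Lowy and Razaviyayn (2023) prove their lower bounds by amplification through shuffling. Gao et al. (2024) attain the corresponding population rate for heterogeneous data. Auddy et al. (2026) prove estimation lower bounds for protocols that split the sample across rounds. These works learn a common model. In that setting, and under (H), Theorem 3 gives an empirical risk lower bound that allows unequal datasets and unrestricted interaction and loses no logarithm.

## 7 Conclusion

In high dimension, the optimal private error for the risk with feasibility violation is set by the worst configuration that the data can hold in equilibrium. The bound $\sum_i\tau_i$ is the largest value this error can take, and the error is often smaller by a power of $\tau_i$. Three questions remain open: the rate on general graphs when $d\ll n$, the exact location of the drops in $\beta$, and the number of rounds needed to attain $Q$.

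## 8 Appendix

### 8.1 Properties of $\Psi$

**Lemma 6.** A coupling is nonnegative and does not increase when columns are deleted. If $\Theta\Theta^\top\preceq\Theta'\Theta'^\top$, then $\Psi(\Theta)\le\Psi(\Theta')$. On $[0,\infty)$, the function $\psi_f$ is convex, nondecreasing and $\|\tau\|_1$-Lipschitz, with $\psi_f(0)=0$. The supremum defining $\omega(\Gamma,s)$ is attained by an $n\times n$ matrix and is at least $s\|\tau\|$.

*Proof.* A square matrix of operator norm at most one is a convex combination of orthogonal matrices. Hence a convex function that is invariant under right multiplication by orthogonal matrices cannot increase under right multiplication by a contraction. Applied to $R$, this gives the first claim and shows that zero columns do not affect $\Psi$.

The function $\Psi$ is also convex and invariant. After padding with zero columns, $\Theta\Theta^\top\preceq\Theta'\Theta'^\top$ implies that $\Theta$ equals $\Theta'$ times a contraction. This proves monotonicity. The properties of $\psi_f$ follow, with the Lipschitz bound coming from $|\langle T,V\rangle|\le\|\tau\|_1$.

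Since only $ff^\top$ matters, $n$ columns suffice, and compactness gives attainment. For the last claim, take $f=0$ and let all rows of $V$ equal $\tau/\|\tau\|$. ∎

### 8.2 Proof of Theorem 2(a)

By strong convexity of $H$, the map $X(\cdot)$ is Lipschitz and $\nabla\Phi(\theta)=W(\theta)$. The Hessian exists almost everywhere and satisfies $\nabla^2\Phi\preceq\operatorname{diag}(\nu)^{-1}\otimes I$. Our parameters satisfy $\sum_i\nu_i=\eta$ and $\tau_i^2/\nu_i=\eta d/r$. Put
$$q(\theta)=\langle T,V(\theta)\rangle,\qquad\mathcal D\Phi=\frac1d\sum_{i=1}^n\sum_{j=1}^d\tau_i^2\,\frac{\partial^2\Phi}{\partial\theta_{ij}^2}.$$
Comparing $V(\theta)$ with $-V(\theta)$ shows that $q\ge0$. Moreover, $\Psi(\theta,2T)\ge\Phi(\theta)+q(\theta)$ and $\Phi(\theta)\ge\Psi(\theta)-\eta/2$. Therefore
$$0\le q(\theta)\le\min\{\psi_\theta(2)+\eta/2,\ \|\tau\|_1\}. \tag{2}$$

**Lemma 7 (Curvature).** Almost everywhere, $\mathcal D\Phi\le2q+2\eta$.

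*Proof for a general coupling ($r=n^2$).* By uniqueness, $X(\theta)$ is fixed by reflection in the row space of $(\theta,T)$. Its rows thus lie in that space, which gives $W(\theta)=V(\theta)T^{-1}\theta$.

Let $y$ be a unit vector orthogonal to the rows of $\theta$, and let $\theta_t=\theta+te_iy^\top$. Then
$$\frac{d}{dt}\Phi(\theta_t)=e_i^\top W(\theta_t)y=t\,V_{ii}(\theta_t)/\tau_i .$$
The second derivative at $0$ is $V_{ii}(\theta)/\tau_i$. Each such direction $y$ therefore contributes $q/d$ to $\mathcal D\Phi$. Each of the at most $n$ remaining directions contributes at most $d^{-1}\sum_i\tau_i^2/\nu_i=\eta/n$. Hence $\mathcal D\Phi\le q+\eta$.

*Proof for $R_\beta$ ($r=n$).* Write $X=X(\theta)$ and $l_e=\|\nabla_eX\|$, and let $\chi_e=e_i-e_j$ for $e=ij$. The optimality conditions are
$$(\theta,T)=\beta\sum_e\chi_eu_e^\top+MX,\qquad M=\operatorname{diag}(\nu_i+\mu_i). \tag{3}$$
Here $\|u_e\|\le1$, $\nabla_eX=l_eu_e$ and $\mu_i\ge0$, with $\mu_i=0$ unless $\|x_i\|=1$.

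Fix $\gamma>0$. Let $\Pi_e$ be the orthogonal projection onto the span of $u_e$, and set
$$A=M+\sum_e\frac{\beta\chi_e\chi_e^\top}{l_e+\gamma},\qquad S=\sum_e\frac{\beta\chi_e\chi_e^\top}{l_e+\gamma}\otimes\Pi_e,\qquad B=A\otimes I-S .$$
Then $B\succeq M\otimes I$.

*Step 1: a local quadratic bound.* Let $X'=X+U\in\mathcal B$ have edge lengths at most $l_e+\gamma$. By (3),
$$H(X')-H(X)-\langle(\theta,0),U\rangle=\beta\sum_e\big(\|\nabla_eX'\|-\langle u_e,\nabla_eX'\rangle\big)+\sum_i\Big(\frac{\nu_i}2\|U_i\|^2-\mu_i\langle x_i,U_i\rangle\Big).$$
If $\mu_i>0$, feasibility gives $-\langle x_i,U_i\rangle\ge\|U_i\|^2/2$. For $y\neq0$ we have
$$\|y\|-\langle u_e,y\rangle\ge\|y\|-\|\Pi_ey\|\ge\frac{\|(I-\Pi_e)y\|^2}{2\|y\|}.$$
Since $(I-\Pi_e)\nabla_eX=0$, it follows that $H(X')-H(X)-\langle(\theta,0),U\rangle\ge\frac12\langle U,BU\rangle$.

For small $\zeta$, this applies to $X'=X(\theta+\zeta)$. Maximizing over $U$ yields
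$$\Phi(\theta+\zeta)\le\Phi(\theta)+\langle W(\theta),\zeta\rangle+\tfrac12\langle(\zeta,0),B^{-1}(\zeta,0)\rangle .$$
Thus $\nabla^2\Phi(\theta)$ is dominated by the $W$-block of $B^{-1}$.

*Step 2: there are few flat directions.* The matrix $(A\otimes I)^{-1/2}S(A\otimes I)^{-1/2}$ has eigenvalues in $[0,1)$. Its trace is at most $\operatorname{tr}(A^{-1}(A-M))\le n$, so at most $2n$ eigenvalues exceed $1/2$. Separating these in the spectral decomposition gives
$$B^{-1}\preceq2A^{-1}\otimes I+F,\qquad\operatorname{rank}F\le2n,\qquad0\preceq F\preceq B^{-1}\preceq\operatorname{diag}(\nu)^{-1}\otimes I .$$
Consequently,
$$\mathcal D\Phi\le2\operatorname{tr}(TA^{-1}T)+\frac{2n}d\max_i\frac{\tau_i^2}{\nu_i}=2\operatorname{tr}(TA^{-1}T)+2\eta .$$

*Step 3: the auxiliary coordinates control the trace.* Let $u_e'$ consist of the last $n$ coordinates of $u_e$. Equation (3) gives $T=\beta\sum_e\chi_eu_e'^\top+MV$, and hence
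$$q=\beta\sum_el_e\|u_e'\|^2+\langle V,MV\rangle.$$
Substituting this expression for $T$ and maximizing term by term,
$$\operatorname{tr}(TA^{-1}T)=\max_{V'}\big\{2\langle T,V'\rangle-\langle V',AV'\rangle\big\}\le\beta\sum_e(l_e+\gamma)\|u_e'\|^2+\langle V,MV\rangle\le q+\beta\gamma|\mathcal E| .$$
Let $\gamma\to0$. ∎

We now analyse Algorithm 1. Put $\bar\omega=\omega(3,2)+\eta$. Let $\zeta$ have independent rows $N(0,\tau_i^2I/d)$. Since $\nabla\Phi$ is Lipschitz, the heat equation gives
$$\mathbb E\Phi(\theta+\sqrt t\,\zeta)-\Phi(\theta)=\frac12\int_0^t\mathbb E\,\mathcal D\Phi(\theta+\sqrt u\,\zeta)\,du. \tag{4}$$

*Size of the iterates.* Consider the iterates $\theta^k$ and the points $(1-\alpha_k)\theta^{k-1}-\alpha_kg^k+\sqrt u\,\zeta$ with $u\le25K\alpha_k^2$. Each is an element of $\mathcal B$ plus a Gaussian matrix distributed as $\sqrt v\,\zeta$. The recursion $v_k=(1-\alpha_k)^2v_{k-1}+25K\alpha_k^2$, with $\alpha_k\le\lambda/K$, shows that $v\le25\lambda$.

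Thus $v\tau_i^2\le25\tau_{\max}/7\le1$. By Gaussian concentration, a noise row has norm above $2$ with probability at most $\exp(-7/(50\tau_{\max}))\le n^{-2}$. Each of these points therefore lies in $3\mathcal B$ with probability at least $1-1/n$. Since $\|\tau\|_1/n\le\omega(3,2)/2$, inequality (2) and Lemma 7 give
$$\mathbb Eq+\eta/2\le2\bar\omega,\qquad\mathbb E\,\mathcal D\Phi\le3\bar\omega\quad(\text{for }u>0). \tag{5}$$
Also, $\mathbb E\|\theta^{k-1}+g^k\|_F^2\le9n$.

*One step.* Let $W^*$ minimize $P$, and define
$$D(\theta)=\Phi(\theta)-\langle\theta,W^*\rangle+H(W^*,0)\ge0.$$
Apply smoothness to the drift, and (4) and (5) to the noise. This gives
$$\mathbb ED(\theta^k)\le\mathbb E\big[D(\theta^{k-1})-\alpha_k\langle W^k-W^*,\theta^{k-1}+g^k\rangle\big]+\alpha_k^2\Big(\frac{9n}{2\nu_{\min}}+\frac{75}2K\bar\omega\Big).$$
The last bracket is at most $42K\bar\omega$. Next,
$$\langle W^k-W^*,\theta^{k-1}\rangle=D(\theta^{k-1})+H(X(\theta^{k-1}))-H(W^*,0),$$
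and
$$H(X(\theta^{k-1}))-H(W^*,0)\ge R(W^k)-R(W^*)-q(\theta^{k-1})-\eta/2 .$$
Convexity gives $\langle W^k-W^*,g^k\rangle\ge\sum_i\big(L_i(w_i^k)-L_i(w_i^*)\big)$. Since $P$ is convex, the quantity $\mathcal R_k=\mathbb E[P(\hat W^k)-P(W^*)+D(\theta^k)]$ satisfies
$$\mathcal R_k\le(1-\alpha_k)\mathcal R_{k-1}+2\alpha_k\bar\omega+42K\alpha_k^2\bar\omega .$$

*Solving the recursion.* Let $y_0=0$ and $y_k=(1-\alpha_k)y_{k-1}+\alpha_k^2$. Then $y_k\le2\alpha_k$ by induction, because $1/\alpha_k$ increases by at most $1/2$ per step and
$$\Big(1-\frac1t\Big)\frac2{t-1/2}+\frac1{t^2}\le\frac2t\qquad(t\ge1).$$
In particular $y_{2K}\le4/K$. Since $\prod_{k\le K}(1-\alpha_k)\le e^{-\lambda}$, we obtain $\mathcal R_{2K}\le e^{-\lambda}\mathcal R_0+170\bar\omega$.

Finally, $\mathcal R_0\le n+\|\tau\|_1+\eta/2\le2n+\eta$. As $\lambda\ge2\ln n$,
$$2ne^{-\lambda}\le2e^{-\lambda/2}\le4/\lambda=28\tau_{\max}\le14\bar\omega.$$
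Thus $\mathcal R_{2K}\le200\bar\omega$, and $D\ge0$ completes the proof. ∎

### 8.3 Proof of Theorem 2(b)

*The distribution.* Let $p$ be an integer with $d/2\le p<d$, and put
$$k=\Big\lfloor\frac{\ln(1/\delta)}{2\epsilon}\Big\rfloor,\qquad N=\Big\lfloor\frac1{50}\sqrt{\frac p{\ln(1/\delta)}}\Big\rfloor .$$
Both are positive, and $kN\le m_i\tau_i\le m_i$.

Independently for each node $i$, draw a mean vector uniformly from $[-1,1]^p$. Then draw $x_{i1},\dots,x_{iN}\in\{\pm1\}^p$ independently from the product distribution with that mean.

Fix $f\in\frac12\mathcal B$ with $d-p$ columns. Node $i$ receives $k$ copies of each record $(f_i,x_{ij}/(2\sqrt p))$, and its remaining records are $(f_i,0)$. The loss is $\ell(z,w)=-\langle z,w\rangle$.

The entries of $\sum_jx_{ij}$ are independent and uniform on $\{-N,-N+2,\dots,N\}$. Define $Z_i=\sum_jx_{ij}/\sqrt{N(N+2)/3}$. The matrix $Z$ has i.i.d. centred entries of variance one, bounded by $\sqrt3$. The matrix of mean records is $(f,\kappa TZ/\sqrt p)$, where
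$$\kappa=\frac{\epsilon k\sqrt{N(N+2)/3}}{2\sqrt{d\ln(1/\delta)}}\ge\frac1{2000}.$$

**Lemma 8 (Leakage).** Suppose that $d\ge C_0\ln(1/\delta)$ and $\delta\le\epsilon^2/d^4$. Let $Y$ be the output of any $(\epsilon,\delta)$-private algorithm. Put $\bar Z=\mathbb E[Z\mid Y]$ and $\rho_i=\|\bar Z_i\|/\sqrt p$. Then
$$\mathbb E\big(\rho_i^2-\tfrac1{256}\big)_+\le8d^{-3/2}.$$

*Proof.* Condition on all sign vectors except $x=x_{ij}$. By Laplace's rule of succession, $x$ has a product law $\pi$ with mean $x_{ij}^0=\sum_{j'\ne j}x_{ij'}/(N+1)$.

Changing $x$ changes $k$ records. By group privacy, the laws of $Y$ for any two values of $x$ satisfy the privacy inequality with parameters
$$\Lambda=k\epsilon\le\tfrac12\ln(1/\delta),\qquad\delta'\le\delta e^\Lambda/\epsilon\le d^{-2}.$$
By averaging, the same inequality holds between each of these laws and their $\pi$-mixture. Let $\varphi(x,Y)$ be the density of the former with respect to the latter. The posterior of $x$ is $\varphi(x,Y)\pi(x)$, and $\mathbb E_Y(\varphi(x,Y)-e^\Lambda)_+\le\delta'$ for each fixed $x$.

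Split the posterior into $\min\{\varphi,e^\Lambda\}\pi$ and $(\varphi-e^\Lambda)_+\pi$. The second part contributes a vector of expected norm at most $2\sqrt p\,\delta'$ to the posterior mean of $x-x_{ij}^0$.

The first part has mass at most one and is dominated by $e^\Lambda\pi$. For a unit vector $y$, Hoeffding's inequality gives $\pi(\langle y,x-x_{ij}^0\rangle>\sqrt t)\le e^{-t/2}$. By Cauchy–Schwarz, the contribution of the first part has norm at most
$$\Big(\int_0^\infty\min\{1,e^{\Lambda-t/2}\}\,dt\Big)^{1/2}=\sqrt{2\Lambda+2}\le\sqrt{2\ln(1/\delta)} .$$

Both bounds persist after taking expectations given $Y$ alone. Now use the identity
$$\sum_jx_{ij}=\frac{N+1}2\sum_j(x_{ij}-x_{ij}^0).$$
It shows that $\rho_i$ is at most $2N\sqrt{2\ln(1/\delta)/p}\le1/16$, plus a nonnegative variable of mean at most $4N\delta'\le4d^{-3/2}$. Since $\rho_i+1/16\le\sqrt3+1/16<2$, the claim follows. ∎

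*From rows to the operator norm.* Take $p=d-n$. The nodes' data are independent given the transcript. Indeed, their pairs of data and coins are independent initially, and each new message conditions on only one such pair. Therefore
$$\langle\bar Z_i,\bar Z_j\rangle=\mathbb E[\langle Z_i,Z_j\rangle\mid Y]\qquad(i\ne j).$$

Put $\sigma=\|ZZ^\top/p-I\|_{\rm op}$ and $\rho=\|\bar Z\|_{\rm op}/\sqrt p$. Removing the diagonal of a matrix at most doubles its operator norm, so
$$\rho^2\le\max_i\rho_i^2+2\,\mathbb E[\sigma\mid Y].$$

With probability at least $1-2e^{-t^2}$, all $n$ singular values of $Z$ lie within $C(\sqrt n+t)$ of $\sqrt p$ (Vershynin, 2018, Theorem 4.6.1). Under (H), this gives $\Pr[\sigma>1/256]\le2e^{-cp}$. Also, $\sigma\le3n$ always. Using $(\rho-\frac18)_+\le4(\rho^2-\frac1{64})_+$ and Lemma 8, we obtain, for $C_0$ large enough,
$$\mathbb E\big(\rho-\tfrac18\big)_+\le32nd^{-3/2}+48ne^{-cp}\le\frac1{16\sqrt n}. \tag{6}$$

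*The error.* Choose $f$ to attain $\omega(\frac12,\frac\kappa2)$, and write $\psi=\psi_f$. We have $\min P=-\Psi(f,\kappa TZ/\sqrt p)$. Since $P$ is affine in $Z$ and $Y$ determines $\hat W$,
$$\mathbb E[P(\hat W)\mid Y]\ge-\Psi(f,\kappa T\bar Z/\sqrt p).$$

With probability at least $1/2$ we have $ZZ^\top/p\succeq I/4$, and we always have $\bar Z\bar Z^\top/p\preceq\rho^2I$. By Lemma 6, the expected error is at least
$$\tfrac12\psi(\kappa/2)-\mathbb E\psi(\kappa\rho)\ge\tfrac12\psi(\kappa/2)-\psi(\kappa/8)-\kappa\|\tau\|_1\,\mathbb E\big(\rho-\tfrac18\big)_+ .$$
Convexity gives $\psi(\kappa/8)\le\psi(\kappa/2)/4$. By (6) and Lemma 6, the last term is at most $\kappa\|\tau\|/16\le\psi(\kappa/2)/8$. The error is therefore at least $\psi(\kappa/2)/8\ge\frac18\omega(\frac12,\frac1{4000})$. ∎

### 8.4 Proof of Theorem 3

By Theorem 2 and $Q\ge2\|\tau\|$, it suffices to prove
$$\omega(\tfrac12,s)\ge\tfrac{s^2}4\,Q(2\beta)\quad(0<s\le1),\qquad\omega(3,2)\le2Q(\beta/8).$$
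In this proof $J_a$ always has weight $\beta$. Increasing that weight can only decrease $2\langle T,V\rangle-J_a(V)$.

*First inequality.* Let $a$ be $2\beta$-balanced. Then there is $f\in\partial R_\beta(a)\cap\frac12\mathcal B$. By homogeneity, $\langle f,\cdot\rangle\le R_\beta$, with equality at $a/2$. In particular $\Psi(f)=0$.

For $V\in\mathcal B$, the matrix $X=(a/2,sV/2)$ lies in $\mathcal B$. The inequality $\sqrt{l^2+v^2}-l\le v^2/(2l)$ gives $R_\beta(X)-\langle f,a/2\rangle\le s^2J_a(V)/4$. Hence
$$\psi_f(s)\ge\tfrac{s^2}4\big(2\langle T,V\rangle-J_a(V)\big).$$
Take the supremum over $a$ and $V$.

*Second inequality.* Let $f\in3\mathcal B$, and let $X=(W,V)$ attain $\Psi(\Theta)$ for $\Theta=(f,2T)\in4\mathcal B$. Projecting every row onto the unit ball does not increase $R_\beta$. Therefore $X$ is an unconstrained minimizer of
$$R_\beta(X')-\langle\Theta,X'\rangle+4\sum_i(\|x_i'\|-1)_+ .$$
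It follows that $\partial R_\beta(X)$ meets $8\mathcal B$, so $X$ is $\beta/8$-balanced.

The inequality $l-\sqrt{l^2-v^2}\ge v^2/(2l)$ gives $R_\beta(X)-R_\beta(W)\ge J_X(V)/2$. Since $\Psi(f)\ge\langle f,W\rangle-R_\beta(W)$,
$$\psi_f(2)\le2\langle T,V\rangle-\tfrac12J_X(V)=2\big(2\langle T,V/2\rangle-J_X(V/2)\big)\le2Q(\beta/8).\qquad∎$$

### 8.5 Proof of Theorem 4

Give every record outside $I$ the loss $\|w\|$. Setting the models outside $I$ to zero then cannot increase $P$, because $\beta\Delta\le1$.

At $i\in I$, use linear losses with mean record $z_i$, and put $\beta_i=\beta|\mathcal N_i|\le1/2$. The objective becomes $\sum_{i\in I}(\beta_i\|w_i\|-\langle z_i,w_i\rangle)$. With $\bar z_i=\mathbb E[z_i\mid Y]$, the expected error is at least
$$\sum_{i\in I}\mathbb E\big[(\|z_i\|-\beta_i)_+-(\|\bar z_i\|-\beta_i)_+\big]. \tag{7}$$

(a) Let $k=\lfloor1/\epsilon\rfloor$, and give each $i\in I$ an independent uniform sign. Let $k$ of its records equal $(\beta_i\pm\frac12)e_1$, according to that sign, and let the others equal $\beta_ie_1$. Then $z_i=(\beta_i\pm t_i)e_1$, where $t_i=k/(2m_i)\ge1/(4\epsilon m_i)$.

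By group privacy, the two signs give laws of $Y$ that satisfy the privacy inequality with parameters $(1,0.01)$. Their total variation distance is thus at most $(e-1+0.02)/(e+1)<0.47$. The first term in (7) is at least $t_i/2$. The second is at most $\mathbb E\|\bar z_i-\beta_ie_1\|\le0.47t_i$.

(b) Use the distribution of Section 8.3 on $I$, with $p=d-1$ and $f_i=\beta_i$. Let $\phi_i(t)=\sqrt{\beta_i^2+\kappa^2\tau_i^2t^2}-\beta_i$. This function is convex in $t$, concave in $t^2$, and zero at zero.

Since $\|Z_i\|^2/p$ lies in $[0,3]$ and has mean one, the first term in (7) is at least $\phi_i(\sqrt3)/3\ge\phi_i(1)/\sqrt3$. Lemma 8 gives $\mathbb E\rho_i^2\le1/64$, so the second is at most $\phi_i(1/8)\le\phi_i(1)/8$. Finally, $\phi_i(1)\ge c\min\{\tau_i,\tau_i^2/\beta_i\}$. ∎

### 8.6 Proof of Theorem 5

Let $a$ be $\beta$-balanced, with edge lengths $l_e\le2$ and subgradient $f\in\mathcal B$. Then $\beta\sum_el_e=\langle f,a\rangle\le n$. The resistances $l_e/\beta$ therefore sum to at most $2n/b$ on any spanning tree, and to at most $2|\mathcal E|/b$ on a torus.

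(a) Order the nodes cyclically along a depth-first tour of a spanning tree. Fix $1\le k\le n$. Let $\varrho_i$ be the total resistance of the part of the tour from $i$ through the next $k-1$ nodes. The tour uses each edge twice, so $\sum_i\varrho_i\le4(k-1)n/b$.

Let $v$ be column $i$ of $V$. One of these $k$ nodes, say $j$, has $|v_j|\le\|v\|/\sqrt k$. Cauchy–Schwarz along the tree path gives $|v_i-v_j|\le\sqrt{\varrho_iJ_a(v)}$. Hence
$$2\tau_0v_i-J_a(v)\le2\tau_0\|v\|/\sqrt k+\tau_0^2\varrho_i .$$
The column norms of $V$ sum to at most $n$. Summing over $i$ gives
$$Q(\beta)/n\le2\tau_0/\sqrt k+4\tau_0^2(k-1)/b.$$
Take $k=\min\{n,\lceil(b/\tau_0)^{2/3}\rceil\}$.

(b) Let $\mathsf L$ be the graph Laplacian. For $\mu>0$, put
$$G=(\mu I+b\mathsf L)^{-1},\qquad F(\mu)=\mu+\tau_0^2\operatorname{tr}G/n.$$

*Upper bound, for all $\beta$.* Since $I=\mu G+b\mathsf LG$,
$$\begin{aligned}2\tau_0\operatorname{tr}V&=2\tau_0\mu\langle G,V\rangle+2\tau_0b\sum_e\langle\nabla_eG,\nabla_eV\rangle\\&\le\mu n+\tau_0^2\mu\|G\|_F^2+J_a(V)+\tau_0^2b^2\sum_e\frac{l_e}\beta\|\nabla_eG\|^2 .\end{aligned}$$
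By symmetry, $\|\nabla_eG\|$ does not depend on $e$. The last term is thus at most $2\tau_0^2b\operatorname{tr}(G\mathsf LG)$. This proves $Q(\beta)\le2nF(\mu)$.

*Lower bound, for $\beta\le h/(2\pi\sqrt s)$.* For an integer $1\le j\le h/2$, place node $x$ at
$$a_x=s^{-1/2}\big(e^{2\pi\mathrm ijx_1/h},\dots,e^{2\pi\mathrm ijx_s/h}\big)\in\mathbb C^s .$$
All edges have length $l=2\sin(\pi j/h)/\sqrt s$, and $\mathsf La=sl^2a$. The force at each node is therefore $\beta sl$, which is at most one for $j=1$.

Take the largest $j\le h/2$ with $\beta sl\le1$. Increasing $j$ by one at most doubles $l$. Thus either $l\ge1/(2\beta s)$, or $j=\lfloor h/2\rfloor$ and $l\ge\sqrt{3/s}$. In both cases $\beta/l\le2sb$.

The minimizer $\mu$ of $F$ satisfies $\tau_0^2\operatorname{tr}G^2=n$. Hence $\mu\le\tau_0\le b$, and by symmetry $\tau_0G$ has unit rows. Taking $V=\tau_0G/(2s)$ gives $Q(\beta)\ge nF(\mu)/(2s)$.

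*Evaluation.* The eigenvalues of $\mathsf L$ are comparable to $\|j\|^2/h^2$, for $j\in\mathbb Z^s\cap(-h/2,h/2]^s$. Let $\mu\le\tau_0$ and $\xi=\min\{h,\sqrt{b/\mu}\}$. Summing over the eigenvalues gives
$$F(\mu)\asymp\mu+\frac{\tau_0^2}{n\mu}+\frac{\tau_0^2}b\,g_s(\xi),$$
where $g_1(\xi)=\xi$, $g_2(\xi)=\ln(2\xi)$, and $g_s=1$ for $s\ge3$. The first two terms sum to at least $2\tau_0/\sqrt n$.

For the upper bounds, use (a) when $s=1$, and take $\mu=\max\{\tau_0/\sqrt n,\tau_0^2/b\}$ when $s\ge2$. The lower bound is immediate for $s\ge3$. The other two cases are as follows.

- For $s=1$, both $\mu+\tau_0^2/\sqrt{b\mu}$ and $\tau_0/\sqrt n+\tau_0^2n/b$ are at least $\tau_0^{4/3}b^{-1/3}$. This covers both possible values of $\xi$.
- For $s=2$, either $\xi\ge\sqrt{b/\tau_0}$, which suffices, or $h<\sqrt{b/\tau_0}$. In the latter case $\tau_0/h\ge c(\tau_0^2/b)\ln(2b/\tau_0)$.

Finally, suppose that $s\le4$ and $\beta>h/(2\pi\sqrt s)$. Then $b\ge ch^2$, so the stated expression is $O(\tau_0/\sqrt n)$. The lower bound follows from $Q\ge2\|\tau\|$.

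(c) Join each ordered pair of nodes by a uniformly random shortest path. Each path has at most $sh/2$ edges, so by symmetry each edge has expected load at most $nh/2$. The rows of $f$ sum to zero. With $\bar a$ the mean of the $a_i$,
$$\beta\sum_el_e=\sum_i\langle f_i,a_i-\bar a\rangle\le\frac1n\sum_{i,j}\|a_i-a_j\|\le\frac h2\sum_el_e .$$
For $\beta>h/2$, every balanced configuration is therefore constant. Then $J_a(V)$ is finite only if all rows of $V$ agree, which gives $Q(\beta)=2\|\tau\|$. ∎
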